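\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{myclaim}[theorem]{Claim}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{$\blacksquare$}}{\end{proof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\begin{frontmatter}
\title{\bf A sharp jury theorem for popular rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ranking of $m$ candidates is popular if it loses no majority vote against another ranking, where each voter supports the ranking closer to her own in Kendall distance. Kraiczy, Cseh and Manlove showed that a ranking is weakly popular if three quarters of the voters agree with it on every pair of candidates, and that no smaller fraction suffices in the worst case.

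We show that in Condorcet's setting of noisy votes, any competence above one half is enough. Suppose that $n$ voters are independent, and that each orders any two candidates correctly with probability at least $p$, conditionally on the positions of all other candidates. Fix $\frac12<p<1$ and let $\rho=2\sqrt{p(1-p)}$. Then the true ranking is the unique popular ranking with probability $1-O(m\rho^{n/2})$. The resulting threshold of $2\ln m/\ln(1/\rho)$ voters is sharp: in the Mallows model with at least three voters, below it there is with high probability no popular ranking at all as $m\to\infty$. In that model, popularity takes asymptotically twice as many voters as pairwise majorities need to recover the true ranking.
\end{abstract}

\begin{keyword}
majority rule \sep popular ranking \sep jury theorem \sep Mallows model \sep Kemeny consensus
\end{keyword}
\end{frontmatter}

\section{Introduction}

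Condorcet's jury theorem~\cite{Con85} states that if independent voters each choose the better of two candidates with probability $p>\frac12$, then a large electorate is very likely to choose correctly. Applied to every pair of candidates, it shows that the pairwise majorities of a large electorate reproduce the true ranking. It does not show that this ranking would survive a vote against another \emph{ranking}. A rival ranking can bundle many minority opinions into a package that a majority likes better.

Rankings that survive all such votes were introduced by van Zuylen et al.~\cite{VSW14}, who called them popular. Kraiczy et al.~\cite{KCM23} distinguished weak from strong popularity, according to how indifferent voters are counted, and proposed that an aggregation rule should return a popular ranking whenever there is one. The force of this proposal depends on how often there is one. Their general sufficient condition is that at least $\frac34$ of the voters agree with the ranking on each pair, and they proved that $\frac34$ cannot be lowered. For $p<\frac34$, this leaves open whether the true ranking is popular in Condorcet's own model, even when the number of voters tends to infinity.

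In this paper we prove that it is, and we determine how many voters are needed. We call a voter \emph{$p$-competent} if she orders any two candidates correctly with probability at least $p$, conditionally on where she places all the others. The standard example is the Mallows model~\cite{Mal57}, which is Condorcet's model conditioned on the vote being transitive.

\subsection{Our contribution}

Throughout, $\frac12<p<1$ is fixed, $\rho=2\sqrt{p(1-p)}$, and there are $m$ candidates and $n$ voters. Let $n_0=\ln m/\ln(1/\rho)$.
\begin{enumerate}
\item Competence carries over from pairs of candidates to pairs of rankings. If a $p$-competent voter is not indifferent between the true ranking and a given rival, then she prefers the true ranking with probability at least $p$ (Theorem~\ref{th:odds}).
\item For independent $p$-competent voters, not necessarily identically distributed, the true ranking beats all other rankings simultaneously with probability $1-O(m\rho^{n/2})$. It is then the unique weakly popular and the unique strongly popular ranking (Theorem~\ref{th:upper}). Thus $2n_0+\omega(1)$ voters suffice.
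\item This is sharp. For independent Mallows voters with $n\ge3$ and $m\rho^{n/2}\ge n^3$, the probability that any weakly popular ranking exists tends to $0$ as $m\to\infty$ (Theorem~\ref{th:lower}). The two bounds differ by $O(\log\log m)$ voters.
\item For Mallows voters, pairwise majorities recover the true ranking from about $n_0$ voters. Between $(1+\eta)n_0$ and $(2-\eta)n_0$ voters, for fixed $\eta>0$, with high probability every pairwise majority is correct and yet no ranking is popular (Corollary~\ref{cor:regimes}).
\end{enumerate}

The factor two has a simple source. A rival needs only half of the electorate, and it can be assembled from the pairs that this half gets wrong. The main work is to show that no other choice of rival and coalition does better. The difficulty is that the pairwise comparisons within one vote are dependent, and some are negatively correlated. We handle this with a supermartingale that reveals a vote from the top down.

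\subsection{Related literature}

Van Zuylen et al.~\cite{VSW14} showed that an acyclic majority graph is necessary but not sufficient for a popular ranking to exist. The closest earlier result to ours is the $\frac34$ condition of Kraiczy et al.~\cite[Theorem~4.1]{KCM23}. With a Chernoff bound, it yields a logarithmic number of voters when $p>\frac34$, with a constant that diverges as $p$ approaches $\frac34$. For $p=0.8$ it gives about $135\ln m$ voters, whereas the threshold is about $9\ln m$. Kraiczy et al.\ also related popularity to the Kemeny consensus problem for three voters, which Peters~\cite{Pet26} and Madarasi~\cite{Mad26} have since proved NP-hard. We are not aware of earlier results on popular rankings in random profiles.

For binary issues, the defeat of the issue-wise majority by a package is Ostrogorski's paradox~\cite{RD76}. Conditions that exclude it, or its special case due to Anscombe, are given in~\cite{Wag83,LL06,BCW25}. Our lower bound finds this paradox inside a random profile. It uses disjoint adjacent swaps, as do the worst-case examples in~\cite{VSW14,KCM23}.

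Young~\cite{You88} identified the Kemeny consensus as the maximum likelihood ranking in Condorcet's model. Caragiannis et al.~\cite{CPS16} showed that rules which follow the pairwise majorities recover the true ranking from $O(\log m)$ Mallows votes, and that this order is optimal. Our competence condition is a quantitative form of the \emph{complete consensus} property of ranking models~\cite{Hen81,CFV91}.

The event that a voter prefers a given rival is monotone in the weak Bruhat order, but Johnson et al.~\cite{JLL20} showed that the Harris--Kleitman correlation inequality fails for that order. We rely on other classical ideas: martingales that reveal a permutation one entry at a time~\cite{Mau79}, Landau's inequalities for tournament scores~\cite{Lan53}, the Littlewood--Offord bound of Erd\H{o}s~\cite{Erd45}, and the comparison of experiments~\cite{Bla53}.

\subsection{Structure of the paper}

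Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:one} bounds the probability that a single voter prefers a given rival to the true ranking. Section~\ref{sec:threshold} proves both sides of the threshold, and Section~\ref{sec:summary} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

We recall popularity in Section~\ref{sec:rankings}, define competent voters in Section~\ref{sec:competent}, and describe rivals by two parameters in Section~\ref{sec:rivals}.

\subsection{Rankings and popularity}
\label{sec:rankings}

The candidates are $C=\{1,\dots,m\}$, and the \emph{true ranking} is $\tau=1,2,\dots,m$. A ranking \emph{inverts} a pair $a<b$ if it places $b$ above $a$. The \emph{Kendall distance} $K(w,\zeta)$ counts the pairs that the rankings $w$ and $\zeta$ order differently. We write $w|_B$ for the restriction of $w$ to $B\subseteq C$, and $w^{ab}$ for the ranking obtained from $w$ by \emph{exchanging} $a$ and $b$. A \emph{swap} is an exchange of two consecutive candidates.

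\begin{observation}\label{obs:exchange}
Suppose that $w$ and $\zeta$ both place $a$ above $b$, and that exactly $j$ candidates lie between $a$ and $b$ in both rankings. Then $K(w^{ab},\zeta)=K(w,\zeta)+2j+1$.
\end{observation}

Indeed, apart from $\{a,b\}$, only the pairs $\{a,x\}$ and $\{x,b\}$ with $x$ between $a$ and $b$ in $w$ change order. These two changes cancel unless $x$ is also between $a$ and $b$ in $\zeta$.

A \emph{profile} assigns a ranking $\pi_v$ to each of $n$ voters. Voter $v$ \emph{prefers} $\zeta$ to $\sigma$ if $K(\pi_v,\zeta)<K(\pi_v,\sigma)$. We say that $\zeta$ \emph{beats} $\sigma$ if more voters prefer $\zeta$ to $\sigma$ than prefer $\sigma$ to $\zeta$.

\begin{definition}[\cite{VSW14,KCM23}]
A ranking is \emph{weakly popular} if no ranking is preferred to it by more than $n/2$ voters. It is \emph{strongly popular} if no ranking beats it.
\end{definition}

The \emph{majority graph} has an arc $a\to b$ whenever more than $n/2$ voters place $a$ above $b$. A ranking is \emph{topologically sorted} if it agrees with every arc.

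\begin{observation}[\cite{VSW14,KCM23}]\label{obs:sorted}
Every strongly popular ranking is weakly popular, and every weakly popular ranking is topologically sorted.
\end{observation}

\subsection{Competent voters}
\label{sec:competent}

Fix $\frac12<p<1$ and put
\[
q=\frac{1-p}{p},\qquad \beta=\ln\frac1q,\qquad
\rho=2\sqrt{p(1-p)}=\frac{2\sqrt q}{1+q}=\frac1{\cosh(\beta/2)}.
\]
Constants in asymptotic notation may depend on $p$. \emph{With high probability} means with probability tending to $1$ as $m\to\infty$.

\begin{definition}\label{def:competent}
A random ranking $\pi$ of a set of candidates is \emph{$p$-competent} if
\[
\Prob[\pi=w^{ab}]\le q\,\Prob[\pi=w]
\]
for all $a<b$ and all rankings $w$ that place $a$ above $b$.
\end{definition}

A \emph{Mallows voter} draws $w$ with probability proportional to $q^{K(w,\tau)}$. She is $p$-competent by Observation~\ref{obs:exchange}. So is a voter who uses a smaller value of $q$, or who replaces $K(w,\tau)$ by half the sum of squared rank differences. Mixtures of $p$-competent rankings are also $p$-competent.

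Definition~\ref{def:competent} conditions on the positions of the other candidates. For $p<\frac34$, it would not be enough to ask only that each pair be correct with probability at least $p$. Voters drawn at random from the example showing that $\frac34$ is tight~\cite[Theorem~4.1]{KCM23} satisfy this weaker requirement, but they prefer one fixed rival with probability greater than $\frac12$.

\begin{observation}\label{obs:closure}
Let $\pi$ be $p$-competent and let $B\subseteq C$. Let $\mathcal E$ be a set of rankings of positive probability that is closed under exchanges within $B$. Then, conditionally on $\pi\in\mathcal E$, the restriction $\pi|_B$ is $p$-competent.
\end{observation}

\begin{proof}
For $a,b\in B$, the map $w\mapsto w^{ab}$ is a bijection from $\{w\in\mathcal E: w|_B=\zeta\}$ to $\{w\in\mathcal E:w|_B=\zeta^{ab}\}$. Sum the defining inequality over the first set.
\end{proof}

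\subsection{Rivals and their blocks}
\label{sec:rivals}

A \emph{rival} is a ranking $\sigma\ne\tau$. Let $D(\sigma)$ be the set of pairs $(a,b)$ with $a<b$ that $\sigma$ inverts. Let $\chi_{ab}(w)$ be $1$ if $w$ places $a$ above $b$, and $-1$ otherwise. Define
\[
X_\sigma(w)=K(w,\sigma)-K(w,\tau)=\sum_{(a,b)\in D(\sigma)}\chi_{ab}(w).
\]
A voter with ranking $w$ prefers $\tau$ if $X_\sigma(w)>0$, and prefers $\sigma$ if $X_\sigma(w)<0$. Reversing $w$ negates $X_\sigma(w)$.

Cut $\sigma$ after every position $i$ at which its first $i$ candidates form the set $\{1,\dots,i\}$. The pieces with at least two candidates are the \emph{blocks} of $\sigma$. Every pair in $D(\sigma)$ lies within a block. A block of size $k$ contains at least $k-1$ such pairs, because bubble sort must make a swap across each of its $k-1$ internal gaps. For example,
\begin{equation}\label{eq:example}
\sigma=[2,4,1,3],5,[7,6]
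\end{equation}
has two blocks, and $D(\sigma)=\{(1,2),(1,4),(3,4),(6,7)\}$.

\begin{lemma}\label{le:count}
At most $m^c8^d$ rivals $\sigma$ have $c$ blocks and $|D(\sigma)|=d$.
\end{lemma}

\begin{proof}
There are at most $m^c$ choices for the starting positions of the blocks. The blocks contain at most $d+c\le2d$ candidates. Placing them side by side, relabelling, and appending fixed points gives a permutation of length $2d$ with $d$ inversions. Together with the starting positions, it determines $\sigma$. A permutation is determined by the number of smaller entries that follow each position, so there are at most $\binom{3d-1}{d}\le8^d$ such permutations.
\end{proof}

\section{The true ranking against one rival}
\label{sec:one}

This section concerns a single $p$-competent voter. In Section~\ref{sec:top} we prove the basic inequality and deduce that she favours $\tau$ over every rival. We then show that her advantage grows with the distance of the rival from $\tau$ (Section~\ref{sec:far}) and with its number of blocks (Section~\ref{sec:blocks}). The second of these bounds determines the threshold.

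\subsection{Revealing the top candidate}
\label{sec:top}

Call a real function $f$ on rankings \emph{admissible} if every swap that corrects an inverted pair increases $f$ by an amount in $[0,2]$. Both $X_\sigma$ and $\sgn X_\sigma$ are admissible. Write $\bar f$ for the uniform average of $f$ over all rankings, and $f_a$ for its uniform average over the rankings with top candidate $a$.

\begin{lemma}\label{le:step}
Let $f$ be admissible, let $\pi$ be $p$-competent, and let $P_a$ be the probability that $a$ is the top candidate of $\pi$. Then $\sum_a P_a\,q^{f_a}\le q^{\bar f}$.
\end{lemma}

\begin{proof}
Label the candidates $1,\dots,k$ in their true order, and put $x_a=a+f_a-\bar f$.

\begin{myclaim}\label{cl:landau}
Any $j$ of the numbers $x_1,\dots,x_k$ have sum at least $1+2+\dots+j$.
\end{myclaim}

\begin{claimproof}
Let $F(w)=K(w,\tau)+f(w)$. Every swap changes $F$ by at most $1$ in absolute value, and $F_a-\bar F=x_a-\frac{k+1}2$.

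To compute $F_a-\bar F$, take a uniformly random ranking and move $a$ to the top by swaps. Let $W_l(b,a)$ be the set of rankings with $b$ in position $l$ and $a$ in position $l+1$. Each $w\in W_l(b,a)$ is visited from exactly $k-l$ starting rankings. Hence $F_a-\bar F=\sum_{b\ne a}y_{ab}$, where
\[
y_{ab}=\frac1{k!}\sum_{l=1}^{k-1}(k-l)\sum_{w\in W_l(b,a)}\bigl(F(w^{ab})-F(w)\bigr).
\]
The exchange of $a$ and $b$ maps $W_l(b,a)$ onto $W_l(a,b)$, so $y_{ba}=-y_{ab}$. As $|W_l(b,a)|=(k-2)!$, we also have $|y_{ab}|\le\frac12$. For a set $S$ of $j$ candidates the terms within $S$ cancel, and so
\[
\sum_{a\in S}x_a\ge\frac{j(k+1)}2-\frac{j(k-j)}2=\frac{j(j+1)}2.\qedhere
\]
\end{claimproof}

Fix $J\le k$ and sort $x_1,\dots,x_J$ as $x_{(1)}\le\dots\le x_{(J)}$. By convexity,
\[
\sum_{i=1}^J\bigl(q^{x_{(i)}}-q^i\bigr)\le-\beta\sum_{i=1}^Jq^{x_{(i)}}\bigl(x_{(i)}-i\bigr)\le0.
\]
The last step is summation by parts: the weights $q^{x_{(i)}}$ are positive and non-increasing, and the partial sums of $x_{(i)}-i$ are non-negative by Claim~\ref{cl:landau}. Thus
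\[
\sum_{a=1}^Jq^a\bigl(q^{f_a-\bar f}-1\bigr)\le0\qquad\text{for every }J\le k.
\]
Exchanging $a$ and $a+1$ shows that $P_{a+1}\le qP_a$, so the weights $P_aq^{-a}$ are non-increasing. A second summation by parts gives $\sum_aP_a(q^{f_a-\bar f}-1)\le0$.
\end{proof}

\begin{theorem}\label{th:odds}
For every $p$-competent ranking $\pi$ and every rival $\sigma$,
\[
\Prob[X_\sigma(\pi)<0]\le\frac{1-p}{p}\,\Prob[X_\sigma(\pi)>0].
\]
\end{theorem}

\begin{proof}
We have $\E q^{f(\pi)}\le q^{\bar f}$ for every admissible $f$, by induction on the number of candidates. Indeed, given the top candidate $a$, the rest of $\pi$ is $p$-competent by Observation~\ref{obs:closure}. The conditional expectation is therefore at most $q^{f_a}$, and Lemma~\ref{le:step} applies.

For $f=\sgn X_\sigma$, reversal shows that $\bar f=0$. The inequality becomes $(q-1)\Prob[X_\sigma>0]+(q^{-1}-1)\Prob[X_\sigma<0]\le0$, which is the statement.
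\end{proof}

Equality holds for a Mallows voter if $\sigma$ differs from $\tau$ by one swap. The theorem also gives a deterministic sufficient condition for popularity.

\begin{corollary}
Suppose that for all $a<b$ and all $w$ that place $a$ above $b$, at least as many voters submit $w$ as submit $w^{ab}$. Then $\tau$ is strongly popular.
\end{corollary}

\begin{proof}
Draw a voter $v$ with probability proportional to $q^{K(\pi_v,\tau)}$. Her ranking is $p$-competent. Apply Theorem~\ref{th:odds} and let $p$ tend to $\frac12$.
\end{proof}

\subsection{Distant rivals}
\label{sec:far}

\begin{lemma}\label{le:far}
For every $p$-competent ranking $\pi$ and every ranking $\sigma$,
\[
\Prob[X_\sigma(\pi)\le0]\le\E\,q^{X_\sigma(\pi)/2}\le\rho^{|D(\sigma)|}.
\]
\end{lemma}

\begin{proof}
The first inequality is Markov's. We prove the second by induction on $|D(\sigma)|$, the case $\sigma=\tau$ being trivial. Choose $(a,b)\in D(\sigma)$ with $a$ and $b$ consecutive in $\sigma$, and let $\sigma'=\sigma^{ab}$. Then $X_\sigma=X_{\sigma'}+\chi_{ab}$. Put $\mu(w)=\Prob[\pi=w]\,q^{X_{\sigma'}(w)/2}$.

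Let $w$ place $a$ above $b$. Let $x_1,\dots,x_j$ be the candidates between $a$ and $b$ in both $w$ and $\tau$, listed as in $w$. Observation~\ref{obs:exchange} gives $X_{\sigma'}(w^{ab})=X_{\sigma'}(w)-2j$. We can reach $w^{ab}$ from $w$ by exchanging $a$ with $x_1,\dots,x_j,b$ in turn, and then $b$ with $x_j,\dots,x_1$. Each of these $2j+1$ exchanges is applied to a correctly ordered pair, so $\Prob[\pi=w^{ab}]\le q^{2j+1}\Prob[\pi=w]$. Hence $\mu(w^{ab})\le q\mu(w)$, which implies
\[
q^{1/2}\mu(w)+q^{-1/2}\mu(w^{ab})\le\rho\bigl(\mu(w)+\mu(w^{ab})\bigr).
\]
Summing over these $w$ yields $\E q^{X_\sigma/2}\le\rho\,\E q^{X_{\sigma'}/2}$.
\end{proof}

\subsection{Rivals with many blocks}
\label{sec:blocks}

Lemma~\ref{le:far} says nothing about a majority vote when $\rho^{|D(\sigma)|}\ge\frac12$. For such rivals we need a bound that loses no constant factor. It is convenient to count indifference as a fraction of an error. Put
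\[
\alpha=\frac{\sqrt q}{1+\sqrt q},\qquad
\err(\sigma)=\Prob[X_\sigma(\pi)<0]+\alpha\,\Prob[X_\sigma(\pi)=0].
\]

\begin{theorem}\label{th:blocks}
For every $c\ge1$ there is a number $\varepsilon_c\in(0,1-p]$, depending only on $c$ and $p$, such that
\[
4\varepsilon_c(1-\varepsilon_c)\le\rho^c
\]
and $\err(\sigma)\le\varepsilon_c$ for every $p$-competent ranking $\pi$ and every rival $\sigma$ with $c$ blocks.
\end{theorem}

\begin{proof}
We reveal $\pi$ within each block until the remainder is simple enough to be compared with a biased coin. Lemma~\ref{le:step} controls the revealed part.

Let $B_1,\dots,B_c$ be the blocks, and write $D=D(\sigma)$ and $X=X_\sigma(\pi)$. Put
\[
\theta=2^{-(c-1)}\binom{c-1}{\lfloor(c-1)/2\rfloor},\qquad\lambda=\frac{2\beta}{\theta}.
\]
A \emph{state} specifies an initial segment of $\pi|_{B_i}$ for each $i$. Let $R_i\subseteq B_i$ be the set of candidates not yet revealed. In every state,
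\[
X=z+Y_1+\dots+Y_c,
\]
where $Y_i$ is the sum of $\chi_{ab}$ over the pairs of $D$ within $R_i$, and $z$ is determined by the state. Call $R_i$ a \emph{star} if the pairs of $D$ within $R_i$ are exactly those joining one candidate $x$ to a non-empty set $T$, whose members are all larger than $x$ or all smaller than $x$.

\medskip
\noindent\textbf{Procedure.} Start with nothing revealed. While some $R_i$ is not a star, take the least such $i$ and reveal the top candidate of $\pi|_{R_i}$.
\medskip

In example~\eqref{eq:example}, the block $\{6,7\}$ is a star and $\{1,2,3,4\}$ is not. If candidate $3$ is revealed, then the remainder is a star with $x=1$ and $T=\{2,4\}$.

Each $R_i$ always contains a pair of $D$. Indeed, suppose that $R_i$ contains such a pair but $R_i\setminus\{x\}$ does not. Then all these pairs involve $x$. Moreover, $(a,x),(x,b)\in D$ would imply $(a,b)\in D$. So $R_i$ is a star, and nothing more is revealed from it. In particular, the procedure ends with $c$ stars.

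For a state reached by the procedure, let $\Prob_0$ be the law under which $R_1,\dots,R_c$ are ordered uniformly and independently, and $U$ is an independent uniform variable on $[-1,1]$. Define
\[
u=\Prob_0[X+U<0]-\tfrac12.
\]
Under $\Prob_0$ each $Y_i$ is symmetric about $0$. Hence $\E_0X=z$, and $u=z=0$ in the initial state.

\begin{myclaim}\label{cl:density}
In every state reached and for every $i$, the variable $U+\sum_{j\ne i}Y_j$ has density at most $\theta/2$ under $\Prob_0$.
\end{myclaim}

\begin{claimproof}
For each $j\ne i$, choose a pair of $D$ within $R_j$ and condition on the positions of the other members of $R_j$. The two remaining orders are equally likely. They give different values of $Y_j$, by Observation~\ref{obs:exchange} applied to $\tau|_{R_j}$ and $\sigma|_{R_j}$. By Erd\H{o}s's bound~\cite{Erd45}, a sum of $c-1$ independent variables, each uniform on two distinct values, takes any one value with probability at most $\theta$. All values of $\sum_{j\ne i}Y_j$ have the same parity, and adding $U$ spreads them over intervals of length $2$ with disjoint interiors.
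\end{claimproof}

\begin{myclaim}\label{cl:martingale}
The values of $z$ and $u$ in the final state satisfy $\E q^z\le1$ and $\E e^{\lambda u}\le1$.
\end{myclaim}

\begin{claimproof}
Suppose that the top candidate of $R_i$ is about to be revealed. The event of reaching the current state is closed under exchanges within $R_i$, so $\pi|_{R_i}$ is conditionally $p$-competent. Consider the following functions of an order $w$ of $R_i$:
\[
f(w)=z+Y_i(w),\qquad
g(w)=-\frac2\theta\Bigl(\Prob_0[X+U<0\mid R_i\text{ is ordered as }w]-\frac12\Bigr).
\]
A correcting swap increases $Y_i$ by $0$ or $2$. So $f$ is admissible, and $g$ is admissible by Claim~\ref{cl:density}. We have $q^{\bar f}=q^z$ and $q^{\bar g}=e^{\lambda u}$. After candidate $a$ is revealed, these quantities become $q^{f_a}$ and $q^{g_a}$. By Lemma~\ref{le:step} both are supermartingales. They start at $1$, and the number of steps is bounded.
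\end{claimproof}

Now fix a final state. If the star $R_i$ has $L_i$ pairs of $D$, of which $N_i$ are inverted, then $Y_i=L_i-2N_i$. Under $\Prob_0$, the variable $N_i$ is uniform on $\{0,\dots,L_i\}$. Put
\[
H=\tfrac12(Y_1+\dots+Y_c+U),\qquad Z=\E_0e^{\beta H},
\]
and let $\Prob_\beta$ be the law with density $e^{\beta H}/Z$ with respect to $\Prob_0$. Under $\Prob_\beta$ the variables $N_1,\dots,N_c,U$ are still independent. Moreover, $\Prob_\beta[N_i=k]$ is proportional to $q^k$, and $\Prob_\beta[U<0]=\alpha$.

\begin{myclaim}\label{cl:tilt}
$\err(\sigma)\le\E\bigl[\Prob_\beta[H<-z/2]\bigr]$, where the expectation is over the final state.
\end{myclaim}

\begin{claimproof}
Return to the law of $\pi$, and condition on the final state and on $N_1,\dots,N_{i-1}$. By Observation~\ref{obs:closure}, the restriction of $\pi$ to the set $\{x\}\cup T$ of the $i$th star is $p$-competent. Moving $x$ one place in the wrong direction within this restriction is a bijection from $\{N_i=k\}$ to $\{N_i=k+1\}$. So the conditional probability of the second event is at most $q$ times that of the first. It follows that $N_i$ is conditionally stochastically no larger than under $\Prob_\beta$.

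Coupling the $N_i$ one at a time shows that, given the final state, $X$ is stochastically at least as large as under $\Prob_\beta$. Since $X$ is an integer, $\Prob_\beta[X<0]+\alpha\Prob_\beta[X=0]=\Prob_\beta[X+U<0]$. Finally, $X+U=z+2H$.
\end{claimproof}

\noindent\textbf{Case 1: $c\ge2$ and $\beta\ge4\theta$.} We have $\E_0Y_i^2=L_i(L_i+2)/3\ge1$, and $t\mapsto\cosh(\beta\sqrt t/2)$ is convex and increasing. Thus $\E_0e^{\beta Y_i/2}\ge\cosh(\beta/2)$, and so $Z\ge\rho^{-c}$. By Claim~\ref{cl:density}, $H$ has density at most $\theta$ under $\Prob_0$. Therefore
\[
\Prob_\beta[H<-z/2]\le\rho^c\theta\int_{-\infty}^{-z/2}e^{\beta t}\,dt
=\frac\theta\beta\,\rho^cq^{z/2}\le\frac14\rho^cq^{z/2}.
\]
By Claim~\ref{cl:martingale} and Jensen's inequality, $\E q^{z/2}\le1$. We may therefore take $\varepsilon_c=\rho^c/4$, which is at most $p(1-p)$.

\medskip
\noindent\textbf{Case 2: $c=1$ or $\beta<4\theta$.} Let $\xi_i$ be the sign of $Y_i$, with a fair coin deciding if $Y_i=0$. Under $\Prob_0$ it is a fair sign. Under $\Prob_\beta$, the probability of $\xi_i=-1$ is at most $q$ times that of $\xi_i=1$. To see this, pair the values $k$ and $L_i-k$ of $N_i$. If $L_i$ is even, treat the three middle values together and use $q/2+q^2\le q(1+q/2)$. By replacing $\xi_i$ with a fresh fair sign with a suitable probability, we arrange that $\Prob_\beta[\xi_i=1]=p$ exactly. The same extra randomisation is used under both laws, so their likelihood ratio is still $e^{\beta H}/Z$.

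Put $H_*=\frac12(\xi_1+\dots+\xi_c+U)$ and $Z_*=\E_0e^{\beta H_*}$. The two laws of $H_*$ do not depend on the state, and their likelihood ratio is $e^{\beta H_*}/Z_*$. For $|t|\le\frac12$, let $h(t)$ be the point of the support of $H_*$ with $\Prob_0[H_*<h(t)]=\frac12+t$. Define
\[
\Psi(t)=\Prob_\beta[H_*<h(t)]=\frac1{Z_*}\int_{-1/2}^te^{\beta h(s)}\,ds.
\]
The events $\{H<-z/2\}$ and $\{H_*<h(u)\}$ both have $\Prob_0$-probability $\frac12+u$. The first consists of the outcomes on which $e^{\beta H}/Z$ is smallest, so
\begin{equation}\label{eq:np}
\Prob_\beta[H<-z/2]\le\Psi(u).
\end{equation}

\begin{myclaim}\label{cl:tangent}
$\Psi(t)\le\Psi(0)+(e^{\lambda t}-1)/(\lambda Z_*)$ for all $|t|\le\frac12$.
\end{myclaim}

\begin{claimproof}
Let $\kappa(s)=2s/\theta$. As $h$ is odd, it suffices to show that
\begin{equation}\label{eq:G}
\int_0^t\bigl(G(h(s))-G(\kappa(s))\bigr)\,ds\le0\qquad\text{for all }0\le t\le\tfrac12,
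\end{equation}
both for $G(x)=e^{\beta x}$ and for $G(x)=-e^{-\beta x}$. If $c=1$, then $H_*$ is uniform on $[-1,1]$ and $h=\kappa$. So assume that $c\ge2$ and $\beta<4\theta$.

We first prove~\eqref{eq:G} for $G_0(x)=e^{4\theta x}$. The density of $H_*$ under $\Prob_0$ is symmetric and is non-increasing on $[0,\infty)$. Hence $h$ is convex on $[0,\frac12]$, with $h(0)=0$. So the integrand changes sign at most once, from negative to positive, and it is enough to consider $t=\frac12$.

For $k=\lfloor c/2\rfloor\ge1$, the standard bound on central binomial coefficients gives $\theta=4^{-k}\binom{2k}k\le(3k+1)^{-1/2}$. Thus $\theta^2(c+\frac13)\le(2k+\frac43)/(3k+1)\le\frac56$, and
\begin{align*}
\int_0^{1/2}G_0(h(s))\,ds&=\tfrac12\E_0e^{4\theta|H_*|}\le\E_0\cosh(4\theta H_*)
=\cosh^c(2\theta)\,\frac{\sinh(2\theta)}{2\theta}\\
&\le e^{2\theta^2(c+1/3)}\le e^{5/3}<\frac{e^4-1}8=\int_0^{1/2}G_0(\kappa(s))\,ds.
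\end{align*}

Each of the two required functions has the form $G=\Gamma\circ G_0$, where $\Gamma(y)=y^{\beta/(4\theta)}$ or $\Gamma(y)=-y^{-\beta/(4\theta)}$. In both cases $\Gamma$ is increasing and concave, so
\[
G(h)-G(\kappa)\le\Gamma'(G_0(\kappa))\bigl(G_0(h)-G_0(\kappa)\bigr).
\]
The weight $\Gamma'(G_0(\kappa(s)))$ is positive and non-increasing in $s$. Integration by parts now derives~\eqref{eq:G} for $G$ from~\eqref{eq:G} for $G_0$.
\end{claimproof}

Claims~\ref{cl:martingale}--\ref{cl:tangent} and inequality~\eqref{eq:np} give $\err(\sigma)\le\Psi(0)$. Let $\varepsilon_c$ be the probability that the majority of $c$ independent coins, each correct with probability $p$, is wrong, with ties broken fairly. Since $\alpha<\frac12$, we have $\Psi(0)\le\varepsilon_c$.

It remains to bound $\varepsilon_c$. Adding a coin to an odd number of coins does not change this probability, while adding one to an even number matters only in a tie. So with $k=\lceil c/2\rceil$,
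\[
1-2\varepsilon_c=(2p-1)\sum_{j=0}^{k-1}\binom{2j}j\Bigl(\frac{\rho^2}4\Bigr)^j.
\]
In particular, $\varepsilon_c\le1-p$. Since $\sum_{j\ge0}\binom{2j}j(x/4)^j=(1-x)^{-1/2}$, the square of the finite sum is at least $\sum_{j<k}\rho^{2j}$. As $(2p-1)^2=1-\rho^2$, we obtain $(1-2\varepsilon_c)^2\ge1-\rho^{2k}$. That is, $4\varepsilon_c(1-\varepsilon_c)\le\rho^{2k}\le\rho^c$.
\end{proof}

\section{The number of voters needed for a popular ranking}
\label{sec:threshold}

We now consider $n$ independent voters. Section~\ref{sec:upper} proves the jury theorem, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:regimes} compares the threshold with that for pairwise majorities.

\subsection{Existence above the threshold}
\label{sec:upper}

\begin{lemma}\label{le:chernoff}
Let $0<\varepsilon\le1-p$. Let $S_1,\dots,S_n\in\{-1,0,1\}$ be independent, with $\Prob[S_v=-1]+\alpha\Prob[S_v=0]\le\varepsilon$ for each $v$. Then
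\[
\Prob[S_1+\dots+S_n\le0]\le\bigl(4\varepsilon(1-\varepsilon)\bigr)^{n/2}.
\]
\end{lemma}

\begin{proof}
Let $r=\sqrt{\varepsilon/(1-\varepsilon)}$. Since $r\le\sqrt q=\alpha/(1-\alpha)$, we have $1\le(1-\alpha)r+\alpha/r$. Using this on the event $S_v=0$ gives
\[
\E r^{S_v}\le(1-\varepsilon)r+\varepsilon/r=2\sqrt{\varepsilon(1-\varepsilon)}.
\]
Now apply Markov's inequality to $r^{S_1+\dots+S_n}$.
\end{proof}

\begin{theorem}\label{th:upper}
For every $\frac12<p<1$ there is a constant $A$ such that the following holds for all $m$ and $n$. If the voters are independent and $p$-competent, then with probability at least $1-Am\rho^{n/2}$ the true ranking beats every other ranking. In that event it is strongly popular, and no other ranking is weakly popular.
\end{theorem}

\begin{proof}
Choose an integer $k$ with $4\rho^k\le1$, and put $A=48\cdot8^k$ and $x=\rho^{n/2}$. We may assume that $mx\le\frac1{16}$, since otherwise the probability bound is trivial.

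Let $\sigma$ have $c$ blocks and $|D(\sigma)|=d$. By Lemma~\ref{le:far} and Theorem~\ref{th:blocks}, we can apply Lemma~\ref{le:chernoff} to $S_v=\sgn X_\sigma(\pi_v)$ with $\varepsilon=\min\{\varepsilon_c,\rho^d\}$. So $\tau$ fails to beat $\sigma$ with probability at most
\[
\min\{\rho^c,4\rho^d\}^{n/2}\le x^{\max\{c,\,d-k\}}.
\]
We sum over all rivals using Lemma~\ref{le:count}, and split the inner sum at $d=c+k$. The total failure probability is at most
\[
\sum_{c\ge1}m^c\sum_{d\ge1}8^dx^{\max\{c,\,d-k\}}
\le\sum_{c\ge1}m^c\cdot3\cdot8^{c+k}x^c\le Amx.
\]

If $\tau$ beats every rival, then it is strongly popular. It also beats each ranking one swap away from it, so the majority graph contains all arcs $a\to a+1$. No other ranking is then topologically sorted, and Observation~\ref{obs:sorted} completes the proof.
\end{proof}

\subsection{Non-existence below the threshold}
\label{sec:lower}

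To rule out every ranking, and not only $\tau$, we need some control over the majority graph.

\begin{lemma}\label{le:arcs}
For $n\ge2$ independent $p$-competent voters and $a<b$, the arc $a\to b$ is absent from the majority graph with probability at most $8\rho^{\,n-2+b-a}$.
\end{lemma}

\begin{proof}
Obtain $\sigma_1$ from $\tau$ by moving $a$ to just below $b$, and $\sigma_2$ by moving $b$ to just above $a$. Each inverts $b-a$ pairs. A voter who inverts $(a,b)$ also inverts $(a,x)$ or $(x,b)$ for every $a<x<b$, so she has $X_{\sigma_1}+X_{\sigma_2}<0$. By competence and Lemma~\ref{le:far}, a voter therefore inverts $(a,b)$ with probability at most $\varepsilon=\min\{1-p,2\rho^{b-a}\}$. Lemma~\ref{le:chernoff} bounds the required probability by $(4\varepsilon(1-\varepsilon))^{n/2}\le4\varepsilon\rho^{n-2}$.
\end{proof}

We also use a standard property of the Mallows model. Partition $C$ into intervals, and call the record of which interval occupies each position the \emph{pattern} of a ranking. The distance $K(w,\tau)$ is a function of the pattern plus the numbers of inversions within the intervals. Hence, for a Mallows voter, the pattern and the restrictions to the intervals are mutually independent, and each restriction again follows the Mallows model.

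\begin{theorem}\label{th:lower}
Fix $\frac12<p<1$, and let $n=n(m)\ge3$ satisfy $m\rho^{n/2}\ge n^3$ for all large $m$. Then, with high probability, a profile of $n$ independent Mallows voters has no weakly popular ranking.
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that $n$ is constant or that $n\to\infty$.

\medskip
\noindent\textbf{Case 1: $n$ is constant.} Some profile of $n$ voters over four candidates has a cycle in its majority graph. For odd $n$, start with Condorcet's three-voter paradox, and for even $n$ with the four cyclic shifts of $1,2,3,4$. Then add pairs of opposite rankings. Each of the $\lfloor m/4\rfloor$ intervals $\{4i-3,\dots,4i\}$ carries this profile independently with a fixed positive probability. So with high probability the majority graph has a cycle, and Observation~\ref{obs:sorted} applies.

\medskip
\noindent\textbf{Case 2: $n\to\infty$.} Fix a set $S$ of $s=\lfloor n/2\rfloor+1$ voters, and let $k=\lfloor s/2\rfloor+1$. Consider the $\lfloor m/2\rfloor$ pairs $(2i-1,2i)$. Each voter inverts each of them independently with probability $1-p$, and independently of the patterns.

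Call such a pair \emph{marked} if exactly $k$ voters in $S$ invert it. This has probability
\[
\binom sk(1-p)^kp^{s-k}=\Theta\bigl(\rho^{n/2}/\sqrt n\bigr).
\]
The number $M$ of marked pairs is thus binomial with mean $\mu=\Omega(n^{5/2})$, and $M\ge\mu/2$ with high probability.

\begin{myclaim}\label{cl:gain}
With high probability, every voter in $S$ inverts at least $(\frac12+\frac1{4s})M$ marked pairs.
\end{myclaim}

\begin{claimproof}
Given the set of marked pairs, the sets of voters in $S$ who invert them are independent uniform $k$-subsets of $S$. So the count for each voter in $S$ is binomial with parameters $M$ and $k/s\ge\frac12+\frac1{2s}$. By Hoeffding's inequality, the claim fails with conditional probability at most $s\exp(-M/(8s^2))$. This tends to $0$ when $M\ge\mu/2$.
\end{claimproof}

Call the pair $(2i-1,2i)$ \emph{pinned} if the majority graph contains
\begin{enumerate}
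\item[(a)] the arc $2i-1\to2i$, and
\item[(b)] the arcs $x\to2i-1$ for all $x<2i-1$, and the arcs $2i\to x$ for all $x>2i$.
\end{enumerate}
In every topologically sorted ranking, a pinned pair is consecutive and in its true order.

\begin{myclaim}\label{cl:pinned}
With high probability, fewer than $M/(4s)$ marked pairs are not pinned.
\end{myclaim}

\begin{claimproof}
Condition on a given pair being marked. If (a) fails, then at least $n/2-k\ge(n-s)/2-1$ of the $n-s$ voters outside $S$ invert the pair. As $1-p<\frac12$, this has probability $e^{-\Omega(n)}$.

Without conditioning, (b) fails with probability $O(\rho^n)$, by Lemma~\ref{le:arcs} and a geometric sum over $x$. Let $t$ be the number of voters in $S$ who invert the pair. Making one more voter invert it moves $2i$ up and $2i-1$ down in her ranking, which preserves (b). By the independence noted above, the probability that (b) fails given $t$ is therefore non-increasing in $t$. Since $\Prob[t\le k]\ge\frac12$, the probability that (b) fails given $t=k$ is still $O(\rho^n)$.

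So the expected number of marked pairs that are not pinned is at most $\mu e^{-\Omega(n)}$. By Markov's inequality, with high probability their number is less than $\mu/(8s)\le M/(4s)$.
\end{claimproof}

Suppose that the conclusions of both claims hold, and let $\zeta$ be any topologically sorted ranking. Obtain $\sigma$ from $\zeta$ by swapping all pairs that are both marked and pinned. Each such swap decreases the distance to a voter by $1$ if she inverts the pair, and increases it by $1$ otherwise. Hence every $v\in S$ has
\[
K(\pi_v,\zeta)-K(\pi_v,\sigma)\ge\frac M{2s}-\frac M{4s}>0.
\]
As $|S|>n/2$, the ranking $\zeta$ is not weakly popular. By Observation~\ref{obs:sorted}, no ranking is.
\end{proof}

\subsection{Comparison with pairwise majorities}
\label{sec:regimes}

\begin{corollary}\label{cor:regimes}
Fix $\frac12<p<1$ and $\eta>0$, and let $n_0=\ln m/\ln(1/\rho)$. For $n=n(m)$ independent Mallows voters, the following statements hold with high probability.
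\begin{enumerate}
\item If $3\le n\le(1-\eta)n_0$, then $\tau$ is not topologically sorted, and no ranking is weakly popular.
\item If $(1+\eta)n_0\le n\le(2-\eta)n_0$, then a strict majority agrees with $\tau$ on every pair, but no ranking is weakly popular.
\item If $n\ge(2+\eta)n_0$, then $\tau$ is the unique weakly popular and the unique strongly popular ranking.
\end{enumerate}
\end{corollary}

\begin{proof}
The statements about popularity follow from Theorems~\ref{th:upper} and~\ref{th:lower}. In the first range, each pair $(2i-1,2i)$ is inverted by a strict majority independently with probability $\Omega(\rho^n/\sqrt n)$, and $m\rho^n/\sqrt n\to\infty$. In the second range, Lemma~\ref{le:arcs} shows that some arc $a\to b$ with $a<b$ is absent with probability $O(m\rho^n)=O(m^{-\eta})$.
\end{proof}

In the second range, $\tau$ is the unique Kemeny consensus, that is, the unique ranking that minimises the total Kendall distance to the voters. Nevertheless, an absolute majority would vote to replace it.

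\section{Summary and open questions}
\label{sec:summary}

We proved that, for every fixed $\frac12<p<1$, the true ranking is very likely to be popular among logarithmically many independent $p$-competent voters. For Mallows voters, weakly and strongly popular rankings appear at the same threshold $2\ln m/\ln(1/\rho)$. This is twice the threshold at which all pairwise majorities become correct. Three questions remain.

\begin{enumerate}
\item Determine the threshold when $p$ tends to $\frac12$ as $m$ grows. The constant $A$ in Theorem~\ref{th:upper} is exponential in $(2p-1)^{-2}$, so our results do not settle this when $2p-1$ is polynomially small in $m$.
\item Theorems~\ref{th:upper} and~\ref{th:lower} leave a window of $O(\log\log m)$ voters. Do weak and strong popularity separate within it?
\item Can the bound $\rho^c$ in Theorem~\ref{th:blocks} be replaced by $\rho^{|D(\sigma)|}$? This is the bound that independent pairwise comparisons would give.
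\end{enumerate}

\end{document}
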